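# Log-determinant Computation in Few Passes: The Optimal Trade-off between Depth and Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Han, Malioutov and Shin approximate the log-determinant of a $d\times d$ matrix with eigenvalues in $[\delta,1-\delta]$ to relative error $\varepsilon$. They apply a Chebyshev polynomial to $O(\varepsilon^{-2})$ random vectors, and every unit of degree costs one sequential pass over the matrix. If $k$ is the degree needed to approximate the logarithm, later quadrature methods use about $k/2$ passes. We show that about $k/4$ passes suffice, still with $O(\varepsilon^{-2})$ vectors. More generally, for every integer $h\ge2$, about $k/(2h)$ passes suffice with $O(h\varepsilon^{-4/h}d^{1-2/h})$ vectors. We also prove a matching lower bound for all randomized adaptive matrix-vector algorithms. For fixed $\delta$ and any fixed $\varepsilon$ outside a discrete set, the least number of vectors per pass with which $n$ passes suffice is $\Theta(d^{1-2/h})$, where $h=\max\{2,\lceil k/(2n)\rceil\}$.

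## 1 Introduction

The likelihood of a Gaussian process or a Gaussian Markov random field contains the log-determinant of a large positive definite matrix $B\in\mathbb R^{d\times d}$. When $B$ is too large to factor, this quantity is estimated from matrix-vector products. If the matrix is stored on disk, distributed over machines, or recomputed from a kernel, each access is expensive, but one access can serve a whole block of vectors. We therefore distinguish the *depth* $n$ of an algorithm, which is its number of sequential rounds of products, from its *width* $m$, which is the number of vectors per round.

The main theorem of Han, Malioutov and Shin [12, Theorem 1] concerns matrices with eigenvalues in $[\delta,1-\delta]$. It gives relative error $\varepsilon$ with probability $1-\zeta$ for
$$m=O\big(\varepsilon^{-2}\log(2/\zeta)\big),\qquad n=O\big(\delta^{-1/2}\log(1/(\varepsilon\delta))\big).$$
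The condition on $n$ controls the bias of their estimator, so additional vectors cannot relax it. In this paper we give an estimator for which additional vectors do replace depth, and we determine the best possible rate of exchange.

**Contribution.** Let $k$ be the least degree of a polynomial that approximates $\log x$ on $[\delta,1-\delta]$ with relative error below $\varepsilon$. The table compares leading-order depths at constant failure probability, as $\varepsilon\to0$ and then $\delta\to0$.

| Method | Depth | Width |
|---|---|---|
| Chebyshev–Hutchinson [12] | at least $k$ | $O(\varepsilon^{-2})$ |
| Lanczos quadrature [19, 5], product identity [10] | $k/2$ | independent of $d$ |
| Theorem 1 with $h=2$ | $k/4$ | $O(\varepsilon^{-2})$ |
| Theorem 1 with any fixed $h\ge2$ | $k/(2h)$ | $O(h\varepsilon^{-4/h}d^{1-2/h})$ |

The width in Theorem 1 does not depend on $\delta$, and the eigenvalues need not be bounded away from $1$. Theorem 3 and Corollary 4 show that the exponent of $d$ is optimal at every depth. In particular, a width independent of $d$ is possible exactly when $n\ge k/4$.

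The improvement concerns depth. For $h=2$ the total work is of no larger order than in [12], while for $h>2$ the total number of products grows with $d$.

**Related work.** Lanczos quadrature [19, 5] and the Chebyshev product identity [10] obtain spectral moments up to degree about $2n$ from $n$ rounds. Hutch++ [17], Krylov-aware deflation [3] and multilevel estimation [11] reduce the total number of products. To our knowledge, none of them has a worst-case guarantee below the depth of quadrature. Nyström preconditioning [6] lowers the depth when the spectrum decays. Free decompression [1] extrapolates a spectrum from a submatrix under a freeness assumption.

The closest algorithms are the cycle estimators for spectral moments of Li, Nguyen and Woodruff [14], Kong and Valiant [13], and Braverman et al. [2]. The estimator in Section 2.2 and the exponent $1-2/h$ come from these works, which essentially contain our upper bound on the exponent for a single round. We combine this estimator with block Krylov iteration by expanding the logarithm in powers of a polynomial, in the style of Paterson and Stockmeyer [18]. The sketching lower bounds for moments in [14, 15] use an outlying singular value, so they do not apply under our spectral assumption.

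Our lower bound starts from the moment matching and the reduction to block Krylov methods of Chewi et al. [4]. Dereziński, Epperly and Meyer [7] extended that method to general spectral sums, proving that $\lfloor t/2\rfloor$ products are needed when degree $t$ is insufficient and $d$ is at least of order $t^6$. Here the number of products may be far larger than the degree, and its exponent in $d$ may be close to one. We handle this range with a bound on Wishart distributions, derived from a classical kernel expansion [9]. Moment matching has also been combined with representation theory to study spectra of quantum states [8].

**Organization.** Section 2 gives the background. Section 3 presents the algorithm and the results. Sections 4 and 5 prove the upper and lower bounds, and the appendix proves the corollaries.

## 2 Background

Arithmetic is exact and logarithms are natural. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|B\|_0$ for the number of non-zero entries of $B$.

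### 2.1 Chebyshev Approximation

The Chebyshev polynomials are given by $T_0=1$, $T_1=y$ and $T_{j+1}=2yT_j-T_{j-1}$. They satisfy $T_j(\cosh s)=\cosh(js)$ and
$$T_{2j}=2T_j^2-1,\qquad T_{2j+1}=2T_jT_{j+1}-T_1. \tag{1}$$
Hence $n$ rounds of products, started from blocks $V$ and $V'$, determine $V^\top f(B)V'$ for every polynomial $f$ of degree at most $2n$.

For $\delta\in(0,1/2)$, define
$$e_K=\min_{\deg p\le K}\ \max_{x\in[\delta,1-\delta]}\frac{|p(x)-\log x|}{|\log x|},\qquad k=k(\delta,\varepsilon)=\min\{K:e_K<\varepsilon\}.$$
On this interval, the $j$-th Chebyshev coefficient of the logarithm is $-2\rho^j/j$ for $j\ge1$, where
$$\rho=\frac{\sqrt{1-\delta}-\sqrt\delta}{\sqrt{1-\delta}+\sqrt\delta}.$$
A Chebyshev coefficient is at most twice the supremum norm, and $\delta\le|\log x|\le\log(1/\delta)$ on the interval. Considering the coefficient of degree $K+1$, and truncating the series, we obtain
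$$\frac{\rho^{K+1}}{(K+1)\log(1/\delta)}\le e_K\le\frac{2\rho^{K+1}}{\delta(1-\rho)}. \tag{2}$$
Thus $k\sim\log(1/\varepsilon)/\log(1/\rho)$ as $\varepsilon\to0$. Also $\log(1/\rho)\sim2\sqrt\delta$ as $\delta\to0$.

### 2.2 Trace Approximation via Cyclic Products

Let $V_0,V_1,\dots$ be independent $d\times b$ matrices of independent uniform signs, and put $\Pi_j=V_jV_j^\top/b$. Since $\mathbf E\Pi_j=I$, the quantity
$$\operatorname{tr}(F_i\Pi_iF_{i-1}\Pi_{i-1}\cdots F_0\Pi_0)=b^{-(i+1)}\operatorname{tr}\big[(V_0^\top F_iV_i)(V_i^\top F_{i-1}V_{i-1})\cdots(V_1^\top F_0V_0)\big] \tag{3}$$
is an unbiased estimator of $\operatorname{tr}(F_i\cdots F_0)$. For $i=0$ it is Hutchinson's estimator.

If every $F_j$ is a polynomial in $B$ of degree at most $2n$, all factors on the right are available after the same $n$ rounds. A cycle with $h$ factors therefore reaches degree $2nh$.

## 3 Log-determinant Approximation Scheme

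### 3.1 Algorithm for Positive Definite Matrices

We approximate $\log x$ by $\sum_{i=0}^{h-1}g_i(x)t(x)^i$, where $t$ and all the $g_i$ have degree at most $2n$. Put
$$y(x)=\frac{1+\delta-2x}{1-\delta},\qquad t(x)=(1-x)T_{2n-1}(y(x)),\qquad u(z)=t(-z).$$
Define polynomials $a_i$ by the identity
$$\frac{T_h(u)-T_h(t)}{u-t}=\sum_{i=0}^{h-1}a_i(u)\,t^i,$$
and set
$$g_i(x)=-(1-x)\int_0^\infty\frac{a_i(u(z))}{T_h(u(z))}\cdot\frac{u(z)-t(x)}{x+z}\cdot\frac{dz}{1+z}. \tag{4}$$
These polynomials depend only on $\delta$, $n$ and $h$, so they can be computed in advance.

> **Algorithm 1: Log-determinant approximation with depth $n$**
>
> **Input:** a positive definite $B$ with eigenvalues in $[\delta,1]$, depth $n$, cycle length $h$, block size $b$, and number of repetitions $J$.
>
> For $\ell=1,\dots,J$, in parallel:
>
> 1. Draw independent $d\times b$ sign matrices $V_0,\dots,V_{h-1}$.
> 2. Compute $T_j(y(B))V_i$ for all $i<h$ and $j\le n$ by the Chebyshev recurrence. This takes $n$ rounds.
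> 3. Using (1), form the blocks $V_0^\top g_i(B)V_i$ and $V_i^\top t(B)V_{i-1}$.
> 4. For each $i<h$, let $X_i$ be the estimator (3) with $F_i=g_i(B)$ and $F_0=\dots=F_{i-1}=t(B)$. Set $\Gamma_\ell=\sum_{i<h}X_i$.
>
> **Output:** a median $\Gamma$ of $\Gamma_1,\dots,\Gamma_J$.

The algorithm has width $m=hbJ$. The following guarantee is proved in Section 4.

**Theorem 1.** *Let $\varepsilon,\zeta,\delta\in(0,1)$, and let $h\ge2$ be any integer. Suppose that the inputs of Algorithm 1 satisfy:*

- *$B\in\mathbb R^{d\times d}$ is symmetric with eigenvalues in $[\delta,1]$;*
- $n\ge\dfrac12+\dfrac{\log(4/\varepsilon)}{4h\sqrt\delta}$;
- *$2\cdot10^4\,\varepsilon^{-4/h}d^{1-2/h}\le b\le d$ and $J\ge8\log(1/\zeta)$.*

*Then its output satisfies*
$$\Pr\big[\,|\Gamma-\log\det B|\le\varepsilon|\log\det B|\,\big]\ge1-\zeta.$$

If the lower bound on $b$ exceeds $d$, one round of $d$ products reveals $B$. So width $O(h\varepsilon^{-4/h}d^{1-2/h}\log(2/\zeta))$ suffices in every dimension. We have not optimized the numerical constant.

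The running time is $O(nm(\|B\|_0+db))$. For $h=2$ the second term can be avoided. Inequality (6) below shows that $b=1$ gives variance $O(|\log\det B|^2)$. Averaging $O(\varepsilon^{-2})$ such estimates before taking the median gives the same guarantee, with the same order of width, in time $O(nm\|B\|_0)$.

### 3.2 Algorithm for General Non-Singular Matrices

Let $C$ have singular values in $[\sigma_{\min},\sigma_{\max}]$, and let $\kappa=\sigma_{\max}/\sigma_{\min}>1$. As in [12], we pass to a normalized Gram matrix, here $B=C^\top C/\sigma_{\max}^2$. One round of products with $B$ takes one pass over the rows of $C$.

**Corollary 2.** *Let $\varepsilon,\zeta\in(0,1)$, let $h\ge2$ be an integer, and put $\varepsilon'=\varepsilon/(1+\log\kappa)$. With probability at least $1-\zeta$, one can approximate $\log|\det C|$ to additive error $\varepsilon d$ using*

- *$\big\lceil\frac12+\frac{\kappa}{4h}\log\frac4{\varepsilon'}\big\rceil$ rounds of products with $C^\top C$, and*
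- *$O\big(h(\varepsilon')^{-4/h}d^{1-2/h}\log(2/\zeta)\big)$ vectors per round.*

### 3.3 Optimality

An algorithm of depth $n\ge1$ and width $m\ge1$ chooses at most $m$ vectors in each of $n$ rounds and receives their products with $B$. Its choices and its output may be any measurable functions of a random seed and the earlier answers. We say that it *succeeds* if it attains relative error $\varepsilon$ with probability at least $2/3$ on every symmetric $d\times d$ matrix with eigenvalues in $[\delta,1-\delta]$.

**Theorem 3.** *Let $\delta\in(0,1/2)$ and $\varepsilon\in(0,1)$. Let $n\ge1$ and $h\ge2$ be integers such that $\Delta=e_{2n(h-1)}-\varepsilon>0$. Every successful algorithm of depth $n$ has width*
$$m\ge10^{-6}\,\frac{\Delta\,\delta^2}{(nh)^3}\;d^{1-2/h}.$$

The proof is in Section 5. Running Algorithm 1 with a best approximating polynomial in place of (4) gives an exact match.

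**Corollary 4.** *Fix $\delta\in(0,1/2)$, and fix $\varepsilon\in(0,e_0)$ different from every $e_K$. Let $k=k(\delta,\varepsilon)$. As $d\to\infty$, the following hold.*

- *For every fixed depth $n$, the least width of a successful algorithm is $\Theta(d^{1-2/h})$, where $h=\max\{2,\lceil k/(2n)\rceil\}$.*
- *For every fixed $h\ge2$, the least depth at which width $O(d^{1-2/h})$ suffices is exactly $\lceil k/(2h)\rceil$.*

By (2), $k/(2h)$ is asymptotic to $\log(1/\varepsilon)/(4h\sqrt\delta)$ as $\varepsilon\to0$ and then $\delta\to0$. So the leading constant in the depth of Theorem 1 is also optimal.

## 4 Proof of Theorem 1

We bound the bias first, then the variance.

### 4.1 Convergence Rate of the Expansion

**Lemma 5.** *Each $g_i$ is a polynomial of degree at most $2n$. Put $p=\sum_{i<h}g_it^i$ and $\Lambda=(5/2)^h$. For $x\in[\delta,1]$,*
$$|p(x)-\log x|\le2e^{-2(2n-1)h\sqrt\delta}\,|\log x|,$$
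$$|t(x)|\le1-x,\qquad|g_0(x)|\le2\Lambda|\log x|,\qquad|g_i(x)|\le\Lambda(1-x)\quad(i\ge1).$$

**Proof.** The map $y$ sends $[\delta,1]$ onto $[-1,1]$, which gives the bound on $t$. We have $y(0)=\cosh\varphi$, where
$$\varphi=\log\frac{1+\sqrt\delta}{1-\sqrt\delta}\ge2\sqrt\delta.$$
Hence $u$ is increasing on $[0,\infty)$ and $u(0)=\cosh((2n-1)\varphi)>1$.

Write $T_h(u)=\sum_jc_ju^j$. The Chebyshev recurrence gives $\sum_j|c_j|\le\Lambda$. Moreover $a_i(u)=\sum_{j>i}c_ju^{j-1-i}$, and $T_h(u)\ge u^h$ for $u\ge1$. Therefore
$$|a_i(u)/T_h(u)|\le\Lambda u^{-1-i}\qquad(u\ge1). \tag{5}$$
The quotient $(t(-z)-t(x))/(x+z)$ is a polynomial in $x$ of degree $2n-1$, with coefficients $O(z^{2n-1})$ as $z\to\infty$. By (5), the coefficients of the integrand in (4) are $O(z^{-2})$. So $g_i$ is a well-defined polynomial of degree at most $2n$.

Summing (4) against $t(x)^i$ gives
$$p(x)=-(1-x)\int_0^\infty\Big(1-\frac{T_h(t(x))}{T_h(u(z))}\Big)\frac{dz}{(x+z)(1+z)}.$$
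If the factor in large parentheses is replaced by $1$, the right side equals $\log x$. Since $|T_h(t(x))|\le1$ and $T_h(u(z))\ge\cosh((2n-1)h\varphi)$, the error bound follows. The same integral, with (5) and $|u(z)-t(x)|\le2u(z)$, gives the bound on $g_0$.

For $i\ge1$ we use
$$t'(x)=-T_{2n-1}(y(x))-\frac{2(1-x)}{1-\delta}\,T_{2n-1}'(y(x)).$$
On $[-z,1]$, both terms have their largest absolute value at $-z$, where they have the same sign. Hence $|t'|\le u'(z)$ on this interval. The mean value theorem and (5) yield
$$|g_i(x)|\le\Lambda(1-x)\int_0^\infty\frac{u'(z)}{u(z)^2}\,dz\le\Lambda(1-x).\qquad\blacksquare$$

### 4.2 Approximation Error of the Cyclic Estimator

The next bound is of the kind used in [2, 13, 14]. We prove the form that we need.

**Lemma 6.** *For every matrix $F$ we have $\mathbf{Var}\operatorname{tr}(F\Pi_0)\le2\|F\|_F^2/b$. If $\|F_j\|\le1$ and $\|F_j\|_F^2\le\tau$ for all $j$, then the estimator (3) has variance at most $(1+2\tau/b)^{i+1}-1$.*

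**Proof.** Write $\Pi_j=I+E_j$. The matrix $E_j$ is symmetric with zero diagonal. Its entries above the diagonal are centered and uncorrelated, with variance $1/b$. Thus, for every real array $c$,
$$\mathbf E\Big(\sum_{v,w}c_{vw}(E_j)_{vw}\Big)^2\le\frac2b\sum_{v,w}c_{vw}^2.$$
This proves the first claim.

Expand (3) according to the set of positions at which $E_j$ is chosen. The empty set gives the mean, and terms from different sets are uncorrelated. A set of size $r\ge1$ gives a term $\operatorname{tr}(M_1E_{j_1}\cdots M_rE_{j_r})$. Each $M_s$ is a non-empty product of the matrices $F_j$, so $\|M_s\|_F^2\le\tau$.

This term is a multilinear form in $E_{j_1},\dots,E_{j_r}$, and its squared coefficients sum to $\prod_s\|M_s\|_F^2$. Applying the displayed inequality once for each of the $r$ independent matrices bounds its second moment by $(2\tau/b)^r$. Summing over the non-empty sets finishes the proof. $\blacksquare$

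### 4.3 Completing the Proof

Put $S=|\log\det B|$ and $\tau=\|I-B\|_F^2$. Since $0\le1-x\le\min\{1,|\log x|\}$ on $[\delta,1]$, we have $\tau\le\min\{S,S^2,d\}$. By Lemma 5 and the condition on $n$,
$$|\mathbf E\Gamma_\ell-\log\det B|=|\operatorname{tr}p(B)-\log\det B|\le\varepsilon S/2.$$

For $i\ge1$, apply Lemma 6 to the matrices $g_i(B)/\Lambda$ and $t(B)$. Use
$$(1+w)^h-1\le hw+\tfrac12h^2w^2(1+w)^{h-2}$$
with $w=2\tau/b$, and note that $1+w\le3d/b$. For $i=0$, use $\|g_0(B)\|_F\le2\Lambda S$. For every $b\le d$ this gives
$$\mathbf{Var}X_0\le\frac{8\Lambda^2S^2}{b},\qquad\mathbf{Var}X_i\le\Lambda^2S^2\Big(\frac{2h}{b}+\frac{2h^2(3d)^{h-2}}{b^h}\Big)\quad(i\ge1). \tag{6}$$

Let $C_0=2\cdot10^4$. The two conditions on $b$ imply
$$b^{-2}\le d^{h-2}b^{-h}\le\varepsilon^4C_0^{-h}.$$
Since $h3^{h-2}\le C_0^{h/2}$, each variance in (6) is at most $4h\Lambda^2C_0^{-h/2}\varepsilon^2S^2$. Adding standard deviations, we get
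$$\mathbf{Var}\,\Gamma_\ell\le4h^3\Lambda^2C_0^{-h/2}\varepsilon^2S^2=4h^3\,512^{-h/2}\varepsilon^2S^2\le\varepsilon^2S^2/16.$$
By Chebyshev's inequality, $|\Gamma_\ell-\log\det B|\le\varepsilon S$ with probability at least $3/4$. By Hoeffding's inequality, the median fails with probability at most $e^{-J/8}\le\zeta$. $\blacksquare$

## 5 Proof of Theorem 3

The hard inputs are real forms of complex Hermitian matrices with random eigenvectors. We first show that an algorithm of depth $n$ learns no more than $2n+1$ linear combinations of Wishart matrices. We then bound how much these combinations reveal about the multiplicities of the eigenvalues.

### 5.1 Reduction to Block Krylov Moments

The following is a version of the reduction of [4] that keeps track of rounds.

**Lemma 7.** *Let $A=UDU^*$, where $D$ is a real diagonal $d'\times d'$ matrix and $U$ is Haar unitary. Let $G$ be an independent $d'\times nm$ standard complex Gaussian matrix. Consider an algorithm of depth $n$ and width $m$ that multiplies $A$ by complex vectors. Its output can be sampled from $(G^*A^jG)_{0\le j\le2n}$ by a randomized map that does not depend on $D$.*

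**Proof.** Condition on the seed. Split $G$ into blocks $G_1,\dots,G_n$ of width $m$, and put
$$\mathcal Q_r=\operatorname{span}\{A^jG_i:i+j\le r\},\qquad\mathcal R_r=\mathcal Q_r+A\mathcal Q_r.$$
Let $\mathcal D_r$ consist of $G$ and the blocks $A^jG_i$ with $i\le r$ and $i+j\le r+1$. These data determine $A$ on $\mathcal Q_r$.

Given $\mathcal D_r$, the law of $A$ is invariant under conjugation by unitaries that fix $\mathcal R_r$ pointwise. To see this, start with the group that fixes $G_1,\dots,G_r$, and reveal the products one at a time. Suppose the current law is invariant under a compact group that fixes the next query $v$. Replace $A$ by $HAH^*$, with $H$ Haar distributed in that group. Given $A$ and the answer $HAv=w$, the element $H$ is uniform on a coset of the stabilizer of $w$. The new conditional law is therefore invariant under this stabilizer.

We now construct unitaries $U_r$, determined by $\mathcal D_r$, with two properties:

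1. $A_r=U_rAU_r^*$ has the same law as $A$.
2. On input $A_r$, all queries of the first $r$ rounds lie in $U_r\mathcal Q_r$.

Take $U_0=I$. Given $U_r$, the data $\mathcal D_r$ determine the first $r$ rounds of answers, and hence the queries of round $r+1$. Almost surely $\mathcal Q_{r+1}=\mathcal R_r+\operatorname{span}G_{r+1}$ has dimension $\min\{d',\dim\mathcal R_r+m\}$. Gram–Schmidt therefore gives a unitary $H$, determined by $\mathcal D_r$, that fixes $U_r\mathcal R_r$ pointwise and for which $HU_r\mathcal Q_{r+1}$ contains the new queries.

Set $U_{r+1}=HU_r$. Conditional invariance gives property 1. The matrices $A_{r+1}$ and $A_r$ agree on $U_r\mathcal Q_r$, so the earlier queries and answers are unchanged. This gives property 2.

The output on $A_n$ is thus a function of the array $[G,AG,\dots,A^nG]$. The law of this array is invariant under left multiplication by unitaries. Given its Gram matrix, it is therefore uniform on a unitary orbit, whatever $D$ is. The blocks of that Gram matrix are $G^*A^jG$ for $0\le j\le2n$. $\blacksquare$

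### 5.2 Information in Wishart Moments

For real $N>q-1$, the complex Wishart distribution $\mathcal W_q(N)$ on $q\times q$ Hermitian matrices has Laplace transform
$$\mathbf E\,e^{-\operatorname{tr}\Theta W}=\det(I+\Theta)^{-N}\qquad(I+\Theta\succ0).$$
For integer $N$, it is the law of the Gram matrix of an $N\times q$ standard complex Gaussian matrix.

We use three classical facts about Schur polynomials [16, Chapter I]. Partitions $\mu$ have at most $q$ rows. The content $c$ of a cell is its column index minus its row index. We write
$$s_\mu(1^N)=\prod_{\text{cells of }\mu}\frac{N+c}{\text{hook length}},$$
which is positive for $N>q-1$.

- For $\|Y\|<1$, the Cauchy identity gives $\det(I-Y)^{-N}=\sum_\mu s_\mu(1^N)s_\mu(Y)$.
- We have $s_\mu(Y)=\operatorname{tr}\pi_\mu(Y)$, where $\pi_\mu$ is a polynomial representation of dimension $s_\mu(1^q)$ with $\pi_\mu(Y^*)=\pi_\mu(Y)^*$.
- We have $\operatorname{tr}Y^j=\sum_{0\le l<\min(j,q)}(-1)^ls_{(j-l,1^l)}(Y)$.

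For $h\ge1$, let
$$f_h(\theta)=-\log(1+\theta)-\sum_{j=1}^{h-1}\frac{(-\theta)^j}{j}.$$

**Lemma 8.** *Let $N\ge4(q+h)$ and $W\sim\mathcal W_q(N)$. There is a real function $\psi$ such that*
$$\mathbf E\big[\psi(W)e^{-\operatorname{tr}\Theta W}\big]=\det(I+\Theta)^{-N}\operatorname{tr}f_h(\Theta)$$
*for all Hermitian $\Theta$ with $\|\Theta\|<1/4$, and*
$$\mathbf E\,\psi(W)^2\le\big(16(q+h)/N\big)^h.$$

**Proof.** Put $Z=\Theta(I+\Theta)^{-1}$ and $\chi_\Theta(W)=\det(I+\Theta)^Ne^{-\operatorname{tr}\Theta W}$. Since
$$I+\Theta+\Theta'=(I+\Theta)(I-ZZ')(I+\Theta'),$$
we have
$$\mathbf E\,\chi_\Theta\chi_{\Theta'}=\det(I-ZZ')^{-N}=\langle\Phi(Z),\Phi(Z')\rangle,\qquad\Phi(Z)=\big(\sqrt{s_\mu(1^N)}\,\pi_\mu(Z)\big)_\mu.$$
Here $\Phi(Z)$ lies in the real Hilbert space of sequences of Hermitian matrices, with the sum of the trace inner products. So $\Phi(Z)\mapsto\chi_\Theta$ extends to an isometry of closed linear spans.

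It now suffices to find a vector $\xi$ of small norm with $\langle\xi,\Phi(Z)\rangle=\operatorname{tr}f_h(\Theta)$. Projecting $\xi$ onto the closed span and applying the isometry then gives $\psi$.

We have $f_h'(\theta)=(-1)^h\theta^{h-1}/(1+\theta)$. Hence the derivative of $f_h(z/(1-z))$ is $(-1)^hz^{h-1}(1-z)^{-h}$, and
$$\operatorname{tr}f_h(\Theta)=(-1)^h\sum_{j\ge h}\frac1j\binom{j-1}{h-1}\operatorname{tr}Z^j=\sum_\mu\gamma_\mu s_\mu(Z).$$
Here $\gamma_\mu=\pm\frac1j\binom{j-1}{h-1}$ if $\mu$ is a hook of size $j\ge h$, and $\gamma_\mu=0$ otherwise. Take $\xi=\big(\gamma_\mu I/\sqrt{s_\mu(1^N)}\big)_\mu$. Then
$$\|\xi\|^2=\sum_\mu\gamma_\mu^2\prod_{\text{cells of }\mu}\frac{q+c}{N+c}.$$

There are at most $j$ hooks of size $j$. Their contents are $-l,\dots,j-1-l$ with $0\le l<q$. Each factor is positive and increasing in $c$, so the product is at most
$$\prod_{c=0}^{j-1}\frac{q+c}{N+c}=\mathbf EX^j,\qquad X\sim\operatorname{Beta}(q,N-q).$$
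A sum of squares of non-negative numbers is at most the square of their sum. Consequently
$$\|\xi\|^2\le\mathbf E\sum_{j\ge h}\binom{j-1}{h-1}^2X^j\le\mathbf E\Big(\frac{\sqrt X}{1-\sqrt X}\Big)^{2h}\le4^h\,\mathbf E\frac{X^h}{(1-X)^{2h}}.$$
By the beta integral, the last expectation equals
$$\frac{\prod_{i=0}^{h-1}(q+i)\ \prod_{i=1}^{h}(N-i)}{\prod_{i=1}^{2h}(N-q-i)}\le\frac{(q+h)^hN^h}{(N/2)^{2h}}=\Big(\frac{4(q+h)}N\Big)^h.$$
This proves the lemma. $\blacksquare$

Fix real numbers $x_1,\dots,x_L$. For $\mathbf N=(N_1,\dots,N_L)$, let $P_{\mathbf N}$ be the joint law of
$$M_j=\sum_{a=1}^Lx_a^jW_a\qquad(0\le j\le2n),$$
where the $W_a\sim\mathcal W_q(N_a)$ are independent.

**Lemma 9.** *Let $h\ge1$. Suppose all coordinates of $\mathbf N$ and $\mathbf N+\eta$ are at least $N_0\ge4(q+h)$. If $h\ge2$, suppose also that $\sum_a\eta_ax_a^j=0$ for $0\le j\le2n(h-1)$. Then*
$$d_{\rm TV}(P_{\mathbf N},P_{\mathbf N+\eta})\le\|\eta\|_2\big(16(q+h)/N_0\big)^{h/2}.$$

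**Proof.** Denote the right side by $\omega$. For $\alpha\in[0,1]$, let $\mathbf E_\alpha$ be expectation with parameters $\mathbf N+\alpha\eta$. For sufficiently small Hermitian matrices $\Theta_0,\dots,\Theta_{2n}$, put
$$F=\exp\Big(-\sum_j\operatorname{tr}\Theta_jM_j\Big),\qquad\Theta(x)=\sum_jx^j\Theta_j.$$
Then $\mathbf E_\alpha F=\prod_a\det(I+\Theta(x_a))^{-N_a-\alpha\eta_a}$.

For $1\le i<h$, the function $\operatorname{tr}\Theta(x)^i$ is a polynomial in $x$ of degree at most $2n(h-1)$. So $\sum_a\eta_a\operatorname{tr}\Theta(x_a)^i=0$. It follows that
$$\frac{d}{d\alpha}\mathbf E_\alpha F=\mathbf E_\alpha F\cdot\sum_a\eta_a\operatorname{tr}f_h(\Theta(x_a))=\mathbf E_\alpha\Big[F\sum_a\eta_a\psi_a(W_a)\Big],$$
where $\psi_a$ is given by Lemma 8 with parameter $N_a+\alpha\eta_a$. The variables $\psi_a(W_a)$ are independent, and taking $\Theta=0$ in Lemma 8 shows that they are centered.

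The equality of the two outer expressions extends to finite linear combinations $F$ of such exponentials. By Cauchy–Schwarz,
$$|\mathbf E_1F-\mathbf E_0F|\le\omega\Big(\int_0^1\mathbf E_\alpha F^2\,d\alpha\Big)^{1/2}. \tag{7}$$

The measure $\bar P=P_{\mathbf N}+P_{\mathbf N+\eta}+\int_0^1P_{\mathbf N+\alpha\eta}\,d\alpha$ has a finite Laplace transform near zero. A function in $L^2(\bar P)$ orthogonal to all our exponentials defines a signed measure whose Laplace transform vanishes near zero, so that function is zero. The linear combinations are therefore dense in $L^2(\bar P)$. Hence (7) holds for indicator functions, which proves the lemma. $\blacksquare$

### 5.3 Completing the Proof

Suppose that $m$ is smaller than the bound in Theorem 3. Since $m\ge1$, this forces $d>10^6$. Put
$$K=2n(h-1),\qquad q=nm,\qquad d'=\lfloor d/2\rfloor\ge d/3,\qquad w(x)=-\log x.$$
On $[\delta,1-\delta]$ we have $\delta\le w\le1/\delta$.

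*Two spectra.* The number $e_K$ is the uniform distance from the constant function $1$ to the space $\{p/w:\deg p\le K\}$, which has dimension $K+1$. By duality for best uniform approximation, some signed measure of total variation $1$, supported on $L\le K+2\le2nh$ points $x_a\in[\delta,1-\delta]$, annihilates this space and has total mass $e_K$.

Divide this measure by $w$. The result annihilates constants, so its positive and negative parts have equal mass. Rescale them to probability vectors $\nu^+$ and $\nu^-$. These have equal moments up to degree $K$. With $S^\pm=\sum_a\nu_a^\pm w(x_a)\ge\delta$, they satisfy
$$S^+-S^-=e_K(S^++S^-). \tag{8}$$

Let $\beta=\Delta\delta^2/8$, and set
$$N_a^\pm=d'\big((1-\beta)\nu_a^\pm+\beta/L\big),\qquad N_0=\frac{\beta d'}{2L}\ge\frac{\Delta\delta^2d}{96\,nh}.$$
Since $q+h\le2nhm$, the assumption on $m$ gives
$$\frac{q+h}{N_0}\le\frac{2\cdot10^{-4}}{nh}\,d^{-2/h}. \tag{9}$$
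In particular $N_0\ge4(q+h)$. Round each $N_a^\pm$ up or down to an integer $\tilde N_a^\pm$, keeping both sums equal to $d'$. Since $N_a^\pm\ge2N_0$, the rounded values are at least $N_0$.

Let $A^\pm$ be a Hermitian $d'\times d'$ matrix with Haar eigenvectors, in which $x_a$ has multiplicity $\tilde N_a^\pm$. Let $B^\pm$ be the same linear map on $\mathbb R^{2d'}$, with one extra diagonal entry $1/2$ if $d$ is odd. Then $B^\pm$ is symmetric with eigenvalues in $[\delta,1-\delta]$. A product with $B^\pm$ is simulated by one complex product with $A^\pm$.

*The correct answers are separated.* We have
$$|\log\det B^\pm|=2d'(1-\beta)S^\pm+R^\pm,\qquad|R^\pm|\le\frac{2\beta d'+2L+1}{\delta}\le\frac{3\beta d'}\delta.$$
By (8),
$$(1-\varepsilon)|\log\det B^+|-(1+\varepsilon)|\log\det B^-|\ge4d'(1-\beta)\Delta\delta-\frac{6\beta d'}\delta>0.$$
So no output is valid for both inputs. The two output distributions of a successful algorithm must then have total variation distance at least $1/3$.

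*The observations are close.* In an eigenbasis of $A^\pm$, the rows of $G$ are still independent standard complex Gaussian vectors. Thus $(G^*(A^\pm)^jG)_{0\le j\le2n}$ has law $P_{\tilde{\mathbf N}^\pm}$.

The vector $\mathbf N^+-\mathbf N^-$ annihilates polynomials of degree at most $K$, and its Euclidean norm is at most $d$. Lemma 9 and (9) give
$$d_{\rm TV}(P_{\mathbf N^+},P_{\mathbf N^-})\le d\,\big(0.0032\,d^{-2/h}\big)^{h/2}\le0.0032.$$
For the rounding, apply Lemma 9 with order $1$ in place of $h$, and with $\|\eta\|_2\le\sqrt{2nh}$. This gives
$$d_{\rm TV}(P_{\mathbf N^\pm},P_{\tilde{\mathbf N}^\pm})\le\sqrt{2nh\cdot0.0032/(nh)}=0.08.$$
By the triangle inequality and Lemma 7, the two output distributions have distance at most $0.1632<1/3$. The algorithm therefore cannot succeed. $\blacksquare$

## 6 Conclusion

The number of passes needed for a log-determinant can be much smaller than the degree needed to approximate the logarithm. With a width independent of the dimension, a quarter of that degree is necessary and sufficient. Each further reduction has a price, and the required width moves through $d^{1/3},d^{1/2},d^{3/5},\dots$ at the thresholds given by Corollary 4. Our results assume exact arithmetic, and we have not tested the algorithm numerically. The optimal dependence of the width on $\varepsilon$ and $\delta$ at a prescribed depth is not determined here.

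## Appendix A: Proof of Corollary 2

Apply Theorem 1 to $B=C^\top C/\sigma_{\max}^2$ with $\delta=\kappa^{-2}$ and accuracy $\varepsilon'$. If the required block size exceeds $d$, compute $\log\det B$ exactly instead. Return $\Gamma/2+d\log\sigma_{\max}$. Since
$$\log|\det C|=\tfrac12\log\det B+d\log\sigma_{\max},\qquad|\log\det B|\le2d\log\kappa,$$
the error is at most $\varepsilon'd\log\kappa\le\varepsilon d$ with probability at least $1-\zeta$. $\blacksquare$

## Appendix B: Proof of Corollary 4

Let $h=\max\{2,\lceil k/(2n)\rceil\}$, and let $p$ be a polynomial that attains $e_k$. Since $k\le2nh$, grouping monomials gives
$$p(x)=\sum_{i<h}g_i(x)\,x^{2ni},\qquad\deg g_i\le2n.$$
Run one repetition of Algorithm 1 with these $g_i$ and with $t(x)=x^{2n}$. The bias is at most $e_k|\log\det B|$.

After rescaling the $g_i$, Lemma 6 with $\tau=d$ bounds the variance by $C_1(d/b)^h$ for $b\le d$, where $C_1$ does not depend on $d$. Take $b=\lceil C_2d^{1-2/h}\rceil$ with a sufficiently large constant $C_2$. For large $d$ we have $b\le d$, and the variance is at most $((\varepsilon-e_k)\delta d)^2/3$. Since $|\log\det B|\ge\delta d$, Chebyshev's inequality shows that the algorithm succeeds.

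For $h=2$, the lower bound is just $m\ge1$. For $h\ge3$ we have $2n(h-1)\le k-1$. Hence $e_{2n(h-1)}\ge e_{k-1}>\varepsilon$, and Theorem 3 gives $m=\Omega(d^{1-2/h})$. This proves the first statement.

By the first statement, for any $h\ge2$, width $O(d^{1-2/h})$ suffices at depth $n$ exactly when $\lceil k/(2n)\rceil\le h$. This is equivalent to $n\ge k/(2h)$, which proves the second statement. $\blacksquare$
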